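# Differentiating the Marginal Karhunen–Loève Expansion of a Function-Valued Process: A Sharp Threshold and Exact Rates

Claude

*Autonomous unpublished manuscript*

Partial derivatives of a function-valued process $X(s,t)$ can be recovered by differentiating its truncated marginal principal component expansion. We determine when this is valid and how accurate it is, in the worst case over processes with $\alpha$ mean-square Sobolev derivatives in $s\in[0,1]^{p_1}$ and $\beta$ in $t\in[0,1]^{p_2}$. Derivatives of order $a$ in $s$ converge for all processes and all exhausting truncations if and only if $a\le\alpha/(1+\gamma)$, where $\gamma=\min\{p_1/(2\alpha),\,p_2/\beta\}$. For first derivatives of surfaces with $\alpha=\beta$, this means $\alpha\ge(1+\sqrt3)/2$. For $0<a<\alpha$, we find the exact order of the error in three problems: approximation by $N$ terms, recovery in white noise, and recovery from curves observed exactly at $M$ common, well-spread times, the last for $\beta>p_2/2$. In each, the expansion with its true eigenfunctions misses the optimal rate by a power, even under the best truncation or monotone shrinkage. Projecting the marginal eigenfunctions below a suitable cutoff restores all three optimal rates.

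## 1. Introduction

Many studies record a whole curve or image $X(\cdot,t)$ on each subject at several times $t$. A standard way to reduce such data is the marginal functional principal component analysis (FPCA) of Chen, Delicado and Müller [1]; see also Park and Staicu [2]. One first expands in the eigenfunctions $\psi_j$ of a marginal kernel in $s$, and then expands each score function in its own eigenfunctions $\phi_{jk}$:

$$X(s,t)=\mu(s,t)+\sum_{j}\sum_{k}\zeta_{jk}\,\phi_{jk}(t)\,\psi_j(s).\tag{1}$$

The same decomposition appears in numerical analysis as recursive proper orthogonal decomposition [3] and as the TTr1 decomposition [4].

For random curves, Liu and Müller [5] recovered derivatives by differentiating eigenfunctions. Ma, Zhou and Luo [6] carried this idea over to (1). They keep $K_j$ terms for each $j\le J$ and replace $\psi_j$ by its derivative. Their rates concern the mean, the marginal kernel and a fixed number of eigenfunctions. This leaves open whether the resulting expansion approaches the partial derivative as terms are added, and how quickly.

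Existing results do not settle the question. For curves, Dai, Müller and Tao [7] showed that a direct expansion of the derivative explains at least as much variance as the differentiated expansion; see also [8]. Yan and Yao [9] gave minimax rates for eigenfunctions of growing index. The closest work concerns the smoothness of truncated singular value and tensor decompositions [10–13]. Its starting point is that a spectral projection does not increase Sobolev norms in its own variable. In (1), however, every $j$ has a different projection in $t$. We know of no earlier result on the effect of this difference on derivatives.

We determine that effect exactly over anisotropic Sobolev classes. Theorem 1 gives a necessary and sufficient condition for termwise differentiation, including mixed derivatives and the endpoint. Beyond the threshold, the error tends to infinity for a Gaussian process along natural truncations. Theorems 2–4 show that additional finite smoothness and ideal tuning do not remove the loss: the worst-case rate for derivatives in $s$ remains slower than the optimal one by an explicit power. Theorem 5 shows how to remove it.

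The loss arises because score functions are orthogonal, whereas their truncation errors need not be. Small high-frequency parts of many $\psi_j$ can therefore add up in phase. To produce the largest effect we use the unitary operator bases of Schwinger [14], in the same dimension count that underlies superdense coding [15]. The remedy is a form of Morozov's discrepancy principle [16].

Section 2 defines the expansions and estimators. Section 3 states the results, and Section 4 discusses their use and scope. All proofs are in the Appendix.

## 2. Models and Estimation

### 2.1. Representations

Let $\mathcal S=[0,1]^{p_1}$ and $\mathcal T=[0,1]^{p_2}$. We subtract the mean and assume $\mathbb EX=0$. The symbol $\|\cdot\|$ denotes the $L^2$ norm over all arguments, including the random one, and $\mathcal H=L^2(\Omega\times\mathcal T)$.

The marginal kernel

$$G(s,u)=\int_{\mathcal T}\mathbb E\{X(s,t)X(u,t)\}\,dt$$

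has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\psi_j$. The score functions $\xi_j(t)=\int X(s,t)\psi_j(s)\,ds$ are orthogonal in $\mathcal H$, with $\|\xi_j\|^2=\lambda_j$. Each has a Karhunen–Loève expansion $\xi_j=\sum_k\zeta_{jk}\phi_{jk}$, whose coefficients are uncorrelated and have variances $\eta_{j1}\ge\eta_{j2}\ge\cdots$. Terms of variance zero are omitted. When eigenvalues are tied, our results hold for every choice of eigenfunctions.

A *filter* is an array $w$ with $1\ge w_{j1}\ge w_{j2}\ge\cdots\ge0$ for every $j$. Put

$$X_w=\sum_{j,k}w_{jk}\zeta_{jk}\phi_{jk}\psi_j,\qquad N(w)=\sum_{j,k}w_{jk}^2.\tag{2}$$

A *truncation* is a filter with values in $\{0,1\}$, and then $N(w)$ counts its terms. The representation in [6, equation (10)] is the derivative of $X_w$ for a truncation. Two truncations are particularly natural:

- The $J\times K$ *rectangle* keeps the terms with $j\le J$ and $k\le K$.
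- The *largest-variance* truncation $X_{[N]}$ keeps the $N$ terms with the largest $\eta_{jk}$. It minimizes the $L^2$ error among truncations with $N$ terms.

### 2.2. Estimation

To isolate the error caused by the representation, we give the estimators the true eigenvalues and eigenfunctions. We consider two observation models for an individual.

**Model I (dense and noisy).** We observe $Y(g)=\langle X,g\rangle+\delta\,\mathcal W(g)$ for $g\in L^2(\mathcal S\times\mathcal T)$, where $\mathcal W$ is Gaussian white noise independent of $X$. This is the usual idealization of a design that is dense in both directions. The parameter $\delta^2$ represents the error variance divided by the number of measurements. Set $\widehat\zeta_{jk}=Y(\psi_j\phi_{jk})$.

**Model II (finitely many visits).** We observe the curves $X(\cdot,T_1),\dots,X(\cdot,T_M)$ exactly, at fixed times. Let $\widehat\zeta_{jk}$ be the best linear predictor of $\zeta_{jk}$ from $\xi_j(T_1),\dots,\xi_j(T_M)$. This is the method of Yao, Müller and Wang [17] applied to each score function separately, as proposed in [6].

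In both models the estimator is

$$\widehat X_w=\sum_{j,k}w_{jk}\widehat\zeta_{jk}\phi_{jk}\psi_j,\qquad N(w)<\infty,\tag{3}$$

and derivatives are obtained by differentiating it. Filters include the shrinkage factors $\eta_{jk}/(\eta_{jk}+\delta^2)$, with or without truncation.

## 3. Asymptotic Theory

Fix $\alpha,\beta>0$. Let $(e_\nu)_{\nu\ge1}$ and $(f_\kappa)_{\kappa\ge1}$ be sufficiently regular orthonormal wavelet bases on $\mathcal S$ and $\mathcal T$, listed by level [18]. For $0\le a\le\alpha$ and $0\le b\le\beta$, the norms

$$|g|_a^2=\sum_\nu\nu^{2a/p_1}\langle g,e_\nu\rangle^2,\qquad |g|_b^2=\sum_\kappa\kappa^{2b/p_2}\langle g,f_\kappa\rangle^2$$

are equivalent to those of $H^a(\mathcal S)$ and $H^b(\mathcal T)$. For a process $R$, define

$$\|R\|_{a,b}^2=\sum_{\nu,\kappa}\nu^{2a/p_1}\kappa^{2b/p_2}\,\mathbb E\langle R,e_\nu f_\kappa\rangle^2.$$

For integer orders, this is equivalent to the sum of the integrated mean squares of all partial derivatives of order at most $a$ in $s$ and at most $b$ in $t$. Write

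$$A=\frac{p_1}{2\alpha},\qquad B=\frac{p_2}{2\beta},\qquad \theta=\frac a\alpha,\qquad \tau=\frac b\beta,\qquad \gamma=\min(A,2B).$$

**Assumption 1.** The process belongs to the class $\mathcal X$ of centered processes with $\|X\|_{\alpha,0}^2+\|X\|_{0,\beta}^2\le1$.

**Assumption 2.** The orders satisfy $a>0$, $b\ge0$ and $\theta+\tau\le1$.

**Assumption 3 (Model II only).** We have $\beta>p_2/2$. The visit times are distinct, and every point of $\mathcal T$ is within $C_1M^{-1/p_2}$ of one of them.

Assumptions 1 and 2 imply $\|X\|_{a,b}\le1$, so the derivatives to be recovered exist. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\alpha,\beta,a,b,p_1,p_2,C_1$ and the bases. Rates refer to $N\to\infty$, $\delta\to0$ or $M\to\infty$.

### 3.1. Convergence of the Differentiated Expansion

**Theorem 1.** *Suppose Assumption 2 holds.*

*(1) If $(1+\gamma)\theta+\tau\le1$, then for every $X\in\mathcal X$ and every filter,*

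$$\|X-X_w\|_{a,b}^2\le C\,\|X-X_w\|^{2\{1-(1+\gamma)\theta-\tau\}}.\tag{4}$$

*Moreover, $\|X-X_w\|_{a,b}\to0$ along every sequence of filters for which each $w_{jk}$ tends to one.*

*(2) If $(1+\gamma)\theta+\tau>1$, there are a Gaussian $X\in\mathcal X$ with distinct marginal eigenvalues and integers $J_i,K_i\to\infty$ such that $\|X-X_w\|_{a,b}\to\infty$ along the $J_i\times K_i$ rectangles. For this process, these rectangles are also largest-variance truncations.*

**Remark 1.** We note three special cases.

(1) For $b=0$, the condition is $a\le\alpha/(1+\gamma)$. In particular, $\alpha$ derivatives of the process do not suffice to differentiate its expansion $\alpha$ times.

(2) If $p_1=p_2=1$ and $\beta\le2\alpha$, the $d$th derivative in $s$ converges for all processes and all such sequences exactly when
$$\alpha\ge\tfrac12\big(d+\sqrt{d^2+2d}\,\big).$$

(3) If $p_1=1$, then $\|R\|_{d,0}^2\asymp\|R\|^2+\|\partial_s^dR\|^2$. The first term is negligible in all our lower bounds for marginal FPCA. They therefore hold for the error in $\partial_s^dX$ itself, which is the target in [6].

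### 3.2. Exact Rates of Approximation

Define

$$\omega=\frac{1-\tau}{\theta},\qquad \rho=1+\min\left\{\frac A\omega,\ \frac{2B}{(\omega-1-2B)_+}\right\},\tag{5}$$

where a fraction with denominator zero is infinite. We always have $\rho>1$. If $A\le2B$, then $\rho=1+A\theta/(1-\tau)$.

**Theorem 2.** *Suppose Assumption 2 holds with $\theta+\tau<1$.*

*(1) If $(1+\gamma)\theta+\tau\le1$, then*

$$\sup_{X\in\mathcal X}\|X-X_{[N]}\|_{a,b}^2\asymp N^{-\{1-(1+\gamma)\theta-\tau\}/(A+B)}.$$

*(2) Whether or not that condition holds,*

$$\sup_{X\in\mathcal X}\ \inf_{N(w)\le N}\|X-X_w\|_{a,b}^2\asymp N^{-(1-\theta-\tau)/(A+B\rho)}.$$

*The second upper bound is attained by rectangles, and both lower bounds by Gaussian processes.*

**Remark 2.** In part (2), the filter may depend on the law of $X$ and on the derivative of interest. The lower bound thus covers every choice of $J$ and $K_1,\dots,K_J$ with at most $N$ terms. The optimal exponent among all expansions is obtained by replacing $\rho$ with 1; see Theorem 5.

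### 3.3. Exact Rates of Recovery

Here $b=0$ and $0<a<\alpha$, and $\rho$ is given by (5) with $\tau=0$.

**Theorem 3.** *In Model I,*

$$\sup_{X\in\mathcal X}\ \inf_w\|X-\widehat X_w\|_{a,0}^2\asymp\delta^{2(1-\theta)/(1+A+B\rho)}.$$

**Theorem 4.** *In Model II, under Assumption 3,*

$$\sup_{X\in\mathcal X}\ \inf_w\|X-\widehat X_w\|_{a,0}^2\asymp M^{-(1-\theta)/\{B(1+A\theta)\}}.$$

In both theorems the infimum is over nonrandom filters, which may depend on the law of $X$. Gaussian processes attain the lower bounds.

### 3.4. Optimal Rates after Projection

Let $S_F$ be the projection in $s$ onto $e_1,\dots,e_F$. Applying $S_F$ to (2) or (3) replaces each $\psi_j$ by $S_F\psi_j$. The scores and the number of terms are unchanged. For $E>0$, choose

$$F(E)=\min\Big\{F\ge0:\ \sum_{\nu>F}\langle Ge_\nu,e_\nu\rangle\le E\Big\}.\tag{6}$$

This formula involves neither $\alpha$ nor the order of the derivative.

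**Theorem 5.** *Suppose Assumptions 1 and 2 hold.*

*(1) If a process $\widehat X$ satisfies $\|X-\widehat X\|^2\le E$, then $\|X-S_{F(E)}\widehat X\|_{a,0}^2\le2E^{1-\theta}$. If $\widehat X=X_w$, then also $\|X-S_{F(E)}X_w\|_{a,b}^2\le2E^{1-\theta-\tau}$.*

*(2) In the settings of Theorems 2, 3 and 4, suitable rectangles followed by this projection attain, respectively,*

$$N^{-(1-\theta-\tau)/(A+B)},\qquad \delta^{2(1-\theta)/(1+A+B)},\qquad M^{-(1-\theta)/B}.\tag{7}$$

*No expansion in $N$ nonrandom functions, and no estimator in Model I or II, has a smaller worst-case order, even when the law of $X$ is known.*

**Remark 3.** The table gives the worst-case squared errors for $a=1$, $b=0$, $p_2=1$ and $\alpha=2$. The optimal rates are in parentheses.

| | $p_1=1,\ \beta=2$ | $p_1=3,\ \beta=1$ |
|---|---|---|
| Largest variances | $N^{-3/4}\ \ (N^{-1})$ | $N^{-1/10}\ \ (N^{-2/5})$ |
| Best filter | $N^{-16/17}\ \ (N^{-1})$ | $N^{-8/23}\ \ (N^{-2/5})$ |
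| Best filter, Model I | $\delta^{32/49}\ \ (\delta^{2/3})$ | $\delta^{16/39}\ \ (\delta^{4/9})$ |
| Best filter, Model II | $M^{-16/9}\ \ (M^{-2})$ | $M^{-8/11}\ \ (M^{-1})$ |

## 4. Related Issues

### 4.1. Selection of $J$ and the $K_j$

Not every rule diverges beyond the threshold. Suppose $J$ and each $K_j$ are the smallest numbers that explain a fraction $1-\epsilon$ of the variance of $X$ and of $\xi_j$, respectively. By Lemmas A.1 and A.2(1), the second-stage error then has squared norm at most $\epsilon J=O(\epsilon^{1-A})$ in $\|\cdot\|_{\alpha,0}$. This rule therefore converges in that norm when $\alpha>p_1/2$. It remains subject to Theorem 2(2).

### 4.2. A Common Second-Stage Basis

The product FPCA of [1] uses the eigenfunctions of the marginal kernel in $t$ for every $j$. Its $J\times K$ rectangle applies one spectral projection in each variable. As in [10–13], neither projection increases $\|X\|_{\alpha,0}$ or $\|X\|_{0,\beta}$. Inequality (A.2) then gives the first rate in (7).

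For a given rectangle, marginal FPCA is at least as accurate as product FPCA in $L^2$. Theorem 2 shows that, for derivatives, the worst-case comparison is reversed by a power of $N$.

### 4.3. Scope

The lower bounds are worst-case statements, and in Theorems 2–4 the process depends on $N$, $\delta$ or $M$. They concern the true eigenfunctions. Estimated eigenfunctions are usually smoothed, and Theorem 5 shows that the right amount of smoothing improves the rate. We do not treat random visit times or designs that are sparse in $s$.

## Appendix

Appendix A contains the lemmas, and Appendices B–F prove Theorems 1–5.

### A. Technical Lemmas

Write $\psi_{j\nu}=\langle\psi_j,e_\nu\rangle$ and

$$x_\nu=\langle Ge_\nu,e_\nu\rangle=\sum_j\lambda_j\psi_{j\nu}^2,\qquad y_\kappa=\sum_j\mathbb E\langle\xi_j,f_\kappa\rangle^2.$$

Assumption 1 says that $\sum_\nu\nu^{1/A}x_\nu+\sum_\kappa\kappa^{1/B}y_\kappa\le1$. For square-summable $z_j\in\mathcal H$,

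$$\Big\|\sum_jz_j\psi_j\Big\|_{a,0}^2=\sum_\nu\nu^{\theta/A}\Big\|\sum_j\psi_{j\nu}z_j\Big\|^2,\tag{A.1}$$

which equals $\sum_j\|z_j\|^2$ when $a=0$. If $0<\alpha'\le\alpha$ and $a/\alpha'+\tau\le1$, Hölder's inequality gives

$$\|R\|_{a,b}\le\|R\|^{1-a/\alpha'-\tau}\,\|R\|_{\alpha',0}^{a/\alpha'}\,\|R\|_{0,\beta}^{\tau}.\tag{A.2}$$

For a filter, put $r_j=\sum_k(1-w_{jk})\zeta_{jk}\phi_{jk}$. Then $X-X_w=\sum_jr_j\psi_j$, and $r_j=D_j\xi_j$ for a nonrandom contraction $D_j$ on $L^2(\mathcal T)$.

**Lemma A.1.** *Let $X\in\mathcal X$.*

*(1) For any index set $\mathcal J$, $\|\sum_{j\in\mathcal J}\xi_j\psi_j\|_{\alpha,0}^2=\sum_{j\in\mathcal J}\lambda_j|\psi_j|_\alpha^2\le1$.*

*(2) For every $f\in L^2(\mathcal T)$, $\mathbb E\langle r_j,f\rangle^2\le\mathbb E\langle\xi_j,f\rangle^2$. Hence $\|X-X_w\|_{0,\beta}\le1$.*

*(3) We have*
$$\sum_{j>J}\lambda_j\le\sum_{\nu>J}x_\nu\le(J+1)^{-1/A},\qquad \sum_j\sum_{k>K}\eta_{jk}\le\sum_{\kappa>K}y_\kappa\le(K+1)^{-1/B}.$$

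*Proof.* Part (1) follows from (A.1) and the orthogonality of the $\xi_j$. For (2), use
$$\mathbb E\langle r_j,f\rangle^2=\sum_k(1-w_{jk})^2\eta_{jk}\langle\phi_{jk},f\rangle^2.$$
For (3), compare each leading eigenspace with the span of the same number of basis functions, and use Assumption 1. ∎

**Lemma A.2.** *Let $P$ project onto $f_1,\dots,f_K$. For all $\nu$ and all $z_j\in\mathcal H$,*

$$(1)\quad\Big\|\sum_{j\le J}\psi_{j\nu}z_j\Big\|^2\le x_\nu\sum_{j\le J}\frac{\|z_j\|^2}{\lambda_j},\qquad\qquad(2)\quad\Big\|\sum_j\psi_{j\nu}PD_jP\xi_j\Big\|^2\le K^2x_\nu.$$

*Proof.* Part (1) is the Cauchy–Schwarz inequality. For (2), let $d_{j\kappa\kappa'}=\langle D_jf_{\kappa'},f_\kappa\rangle$. The $f_\kappa$ coordinate of the sum is

$$\sum_{\kappa'\le K}\Big\langle\sum_j\psi_{j\nu}d_{j\kappa\kappa'}\xi_j,\ f_{\kappa'}\Big\rangle.$$

By Cauchy–Schwarz and the orthogonality of the $\xi_j$, its mean square is at most
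$$K\sum_{\kappa'\le K}\sum_j\psi_{j\nu}^2d_{j\kappa\kappa'}^2\lambda_j.$$
Sum over $\kappa\le K$ and use $\sum_{\kappa,\kappa'\le K}d_{j\kappa\kappa'}^2\le K$. ∎

**Lemma A.3.** *Let $X\in\mathcal X$ and $0<\epsilon<1$, and let $J$ be the number of eigenvalues $\lambda_j\ge\epsilon^{1+A}$. Then*

$$J\le3\epsilon^{-A},\qquad\Big\|\sum_{j>J}\xi_j\psi_j\Big\|_{a,b}^2\le3\epsilon^{1-\theta-\tau},\qquad\sum_{j\le J}|\psi_j|_a^2\le3\epsilon^{-A-\theta}.$$

*For all $z_j\in\mathcal H$, we also have $\|\sum_{j\le J}z_j\psi_j\|_{\alpha,0}^2\le\epsilon^{-1-A}\sum_{j\le J}\|z_j\|^2$.*

*Proof.* Put $J_0=\lceil\epsilon^{-A}\rceil$. Lemma A.1(3) gives $\sum_{j>J_0}\lambda_j\le\epsilon$. Thus
$$J\le J_0+\epsilon^{-A},\qquad\sum_{j>J}\lambda_j\le J_0\epsilon^{1+A}+\epsilon\le3\epsilon.$$
These give the first claim and, by (A.2) and Lemma A.1, the second.

Since $\sum_{j\le J}|\psi_j|_\alpha^2\le\epsilon^{-1-A}$ and $|\psi_j|_a\le|\psi_j|_\alpha^\theta$, Hölder's inequality bounds the third quantity by $J^{1-\theta}\epsilon^{-(1+A)\theta}$. The last claim follows from (A.1) and Lemma A.2(1). ∎

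The remaining lemmas construct the processes for the lower bounds.

**Lemma A.4.** *Let $n=2\cdot3^r$ with $r\ge1$. There are at least $n^2/9$ real symmetric $n\times n$ matrices, pairwise orthogonal in the Frobenius inner product, each having eigenvalue $-2$ with multiplicity $n/3$ and eigenvalue $1$ with multiplicity $2n/3$.*

*Proof.* Index the standard basis $(\mathbf b_y)$ of $\mathbb C^{3^r}$ by $y\in\mathbb F_3^r$. For $v=(x,z)\in\mathbb F_3^{2r}$, define
$$U_v\mathbf b_y=\exp(2\pi i\,z\cdot y/3)\,\mathbf b_{y+x}.$$
These unitary matrices are pairwise orthogonal, $U_v^3=I$, and $U_v^*$ is a multiple of $U_{-v}$.

If $v\ne0$, then $\operatorname{tr}U_v=0$, so the three cube roots of unity occur equally often as eigenvalues. Hence $-(U_v+U_v^*)$ has eigenvalues $-2$ and $1$ in the required proportions. Choose one $v$ from each pair $\pm v$. This gives $(9^r-1)/2\ge n^2/9$ orthogonal Hermitian matrices. Regard them as real symmetric operators on $\mathbb C^{3^r}=\mathbb R^n$. ∎

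If $g$ divides $J$, split $\{1,\dots,J\}$ into consecutive groups $\mathcal G$ of size $g$. Let $P_g$ be the orthogonal projection of $\mathbb R^J$ onto the vectors that are constant on these groups.

**Lemma A.5.** *Let $0<\epsilon<1$ and $1\le J\le\epsilon^{-A}$, and let $Q\succeq\epsilon^{-1}I$ be a symmetric $J\times J$ matrix. Let $\xi_1^\circ,\dots,\xi_J^\circ$ be centered, jointly Gaussian random functions, orthogonal to a fixed unit function $f\in H^\beta(\mathcal T)$. Suppose their Gram matrix in $\mathcal H$ satisfies $\Sigma\preceq\lambda I$, with $\lambda>0$. Then there is a Gaussian process $X$ with the following properties.*

*(1) Its marginal eigenvalues are $\lambda_j=(5-j/J)\lambda$, and its score functions are $\xi_j=V_jf+\xi_j^\circ$. The vector $V$ is independent of the $\xi_j^\circ$, and $3\lambda\le\operatorname{var}V_j\le5\lambda$. In particular, $\phi_{j1}=f$ up to sign.*

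*(2) $\|X\|_{\alpha,0}^2\le C\lambda\operatorname{tr}Q$ and $\|X\|_{0,\beta}^2\le5J\lambda|f|_\beta^2+\sum_j\mathbb E|\xi_j^\circ|_\beta^2$.*

*(3) The $\psi_j$ are finite combinations of the $e_\nu$ with $\nu\ge\epsilon^{-A}$. If $Q\succeq\Phi P_g$ with $\Phi>0$, then for all $z_j\in\mathcal H$,*

$$\Big\|\sum_jz_j\psi_j\Big\|_{a,0}^2\ge\max\Big\{\epsilon^{-\theta}\sum_j\|z_j\|^2,\ \ \frac{\Phi^\theta}{g}\sum_{\mathcal G}\Big\|\sum_{j\in\mathcal G}z_j\Big\|^2\Big\}.$$

*Proof.* Take $V\sim N(0,\operatorname{diag}(\lambda_j)-\Sigma)$, independently of the $\xi_j^\circ$. The $\xi_j$ are then orthogonal, with squared norms $\lambda_j$.

Let $u_i$ be orthonormal eigenvectors of $Q$, with eigenvalues $Q_i$. Each interval $[Q_i^A,3Q_i^A]$ contains at least $J$ integers, so we can choose distinct integers $\nu_i$ from these intervals. Put
$$\psi_j=\sum_iu_i(j)e_{\nu_i},\qquad X=\sum_j\xi_j\psi_j.$$
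The $\psi_j$ are orthonormal. Since $\|\xi_j^\circ\|^2\le\lambda<\operatorname{var}V_j$, part (1) follows. Part (2) follows from $\sum_j|\psi_j|_\alpha^2=\sum_i\nu_i^{1/A}\le C\operatorname{tr}Q$ and independence.

Finally, (A.1) gives
$$\Big\|\sum_jz_j\psi_j\Big\|_{a,0}^2\ge\sum_{j,j'}(Q^\theta)_{jj'}\langle z_j,z_{j'}\rangle.$$
The function $x\mapsto x^\theta$ is operator monotone for $0<\theta\le1$. Therefore $Q^\theta\succeq\epsilon^{-\theta}I$ and $Q^\theta\succeq\Phi^\theta P_g$, which proves (3). ∎

**Lemma A.6.** *Let $0<\epsilon<1$, and let $J\le\epsilon^{-A}$ be a power of two. For $\ell=0,\dots,\Lambda$, take sizes $n_\ell$ as in Lemma A.4, amplitudes $\sigma_\ell=(2/3)^\ell\sigma_0>0$, powers of two $g_\ell\le J$, and numbers $\Phi_\ell>0$. Put $E_\ell=Jn_\ell\sigma_\ell^2$ and $m_\ell=n_0+\cdots+n_\ell$. Suppose that*

$$\sum_\ell E_\ell\Big(1+\frac{g_\ell}{n_\ell^2}\Big)\le C_2\epsilon,\qquad\sum_\ell\frac{\Phi_\ell}{g_\ell}\le\frac{C_2}{\epsilon},\qquad\sum_\ell E_\ell m_\ell^{1/B}\le C_2.\tag{A.3}$$

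*Then there is a process $X$ as in Lemma A.5 such that $cX\in\mathcal X$, where $c$ may also depend on $C_2$, and the following hold.*

*(1) For each $j$, we have $\eta_{j1}>4\sigma_0^2$. The remaining variances are $4\sigma_\ell^2$, repeated $n_\ell/3$ times, and $\sigma_\ell^2$, repeated $2n_\ell/3$ times, for $\ell=0,\dots,\Lambda$.*

*(2) For a filter $w$, let $\pi'_\ell$ and $\pi_\ell$ be its averages over all terms of variance $4\sigma_\ell^2$ and $\sigma_\ell^2$, respectively. Then*

$$\|X-X_w\|_{a,b}^2\ge\frac29\sum_\ell n_\ell^{\tau/B}E_\ell\Big\{\Phi_\ell^\theta(\pi'_\ell-\pi_\ell)^2+\epsilon^{-\theta}(1-\pi_\ell)^2\Big\}.\tag{A.4}$$

*Proof.* Identify $\mathbb R^{n_\ell}$ with the span of the $f_\kappa$ for $2m_\ell-n_\ell<\kappa\le2m_\ell$. These index sets are disjoint, and the indices of block $\ell$ exceed $n_\ell$.

For each $\ell$ and each group $\mathcal G$ of size $g_\ell$, take an independent standard normal vector $Z_{\ell\mathcal G}\in\mathbb R^{n_\ell}$. Assign the matrices of Lemma A.4 cyclically to the members of the group, writing $W_{\ell j}$ for the matrix assigned to $j$. Define

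$$\xi_j^\circ=\sum_\ell\sigma_\ell W_{\ell j}Z_{\ell\mathcal G},$$

where, for each $\ell$, $\mathcal G$ is the group containing $j$.

Each matrix has squared Frobenius norm $2n_\ell$ and is used at most $1+9g_\ell/n_\ell^2$ times in a group. The Gram matrix therefore satisfies

$$\|\Sigma\|_{\rm op}\le\sum_\ell2n_\ell\sigma_\ell^2(1+9g_\ell/n_\ell^2)\le\lambda:=18C_2\epsilon/J.$$

Apply Lemma A.5 with $f=f_1$ and $Q=\epsilon^{-1}I+\sum_\ell\Phi_\ell P_{g_\ell}$. Since $\operatorname{tr}P_g=J/g$, (A.3) bounds both Sobolev norms of $X$.

For fixed $j$, the blocks are independent and have covariance matrices $\sigma_\ell^2W_{\ell j}^2$. Also $\lambda\ge2n_0\sigma_0^2\ge12\sigma_0^2$. This proves (1). The numbers $\sigma_\ell$ and $2\sigma_\ell$ are all distinct, so every $\phi_{jk}$ with $k>1$ lies in one block and is an eigenvector of the corresponding $W_{\ell j}$.

The part of $r_j$ in block $\ell$ is consequently
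$$r_j^\ell=\sigma_\ell D_{\ell j}W_{\ell j}Z_{\ell\mathcal G},$$
where $D_{\ell j}$ is diagonal in these eigenvectors, with entries $1-w_{jk}$. Let $\pi'_{\ell j}$ and $\pi_{\ell j}$ be the two averages for fixed $j$. Taking the inner product with the unit element $n_\ell^{-1/2}Z_{\ell\mathcal G}$ of $\mathcal H$ gives

$$\langle r_j^\ell,n_\ell^{-1/2}Z_{\ell\mathcal G}\rangle=\sigma_\ell n_\ell^{-1/2}\operatorname{tr}(D_{\ell j}W_{\ell j})=\tfrac23\sigma_\ell n_\ell^{1/2}(\pi'_{\ell j}-\pi_{\ell j}).$$

Sum within each group and apply Cauchy–Schwarz across the $J/g_\ell$ groups. This yields

$$\frac1{g_\ell}\sum_{\mathcal G}\Big\|\sum_{j\in\mathcal G}r_j^\ell\Big\|^2\ge\tfrac49E_\ell(\pi'_\ell-\pi_\ell)^2.$$

Jensen's inequality, applied to the terms of variance $\sigma_\ell^2$, gives $\sum_j\|r_j^\ell\|^2\ge\frac23E_\ell(1-\pi_\ell)^2$. Finally,
$$\|X-X_w\|_{a,b}^2\ge\sum_\ell n_\ell^{\tau/B}\Big\|\sum_jr_j^\ell\psi_j\Big\|_{a,0}^2.$$
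Lemma A.5(3) now proves (A.4). ∎

**Lemma A.7 (one block).** *For all small $\epsilon$, Lemma A.6 applies with $\Lambda=0$, $J\asymp\epsilon^{-A}$ and $n_0\asymp\epsilon^{-B}$, and gives*

$$\|X-X_w\|_{a,b}^2\ge c\,\epsilon^{1-(1+\gamma)\theta-\tau}(\pi'_0-\pi_0)^2.$$

*Proof.* Take $\sigma_0^2=\epsilon^{1+B}/J$, a power of two $g_0\asymp\epsilon^{-\gamma}$ with $g_0\le J$, and $\Phi_0=g_0/\epsilon$. Then $E_0\asymp\epsilon$, and $g_0\le Cn_0^2$ because $\gamma\le2B$. Thus (A.3) holds, and (A.4) gives the claim. ∎

With one block, a well-chosen filter can avoid the loss. The next lemma overlaps many blocks so that no filter can do so cheaply.

**Lemma A.8.** *Suppose $a>0$ and $\theta+\tau<1$. For all small $\epsilon$, there is a Gaussian $X\in\mathcal X$ with $|\psi_j|_a^2\ge\epsilon^{-\theta}$ for every $j$, such that every filter satisfies*

$$\|X-X_w\|_{a,b}^2\ge c\,\epsilon^{1-\theta-\tau}\qquad\text{or}\qquad N(w)\ge c\,\epsilon^{-A-B\rho}.$$

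*Proof.* Let $q=(4/9)^{1/(1+B)}$ and $\epsilon_\ell=\epsilon q^\ell$. Let $\Lambda$ be the largest integer with $\epsilon_\Lambda\ge\epsilon^\rho$. Put

$$v_\ell=\{1+\min(\ell,\Lambda-\ell)\}^{-2},\qquad C_0=(1+\theta+\tau+B)/\theta.$$

Then $\sum_\ell v_\ell<4$, $v_0=v_\Lambda=1$, and $v_i/v_\ell\le(1+|i-\ell|)^2$. Choose admissible parameters with

$$J\asymp\epsilon^{-A},\quad\sigma_\ell^2=\frac{\epsilon_\ell^{1+B}}J,\quad n_\ell\asymp\Big(\frac{v_\ell}{\epsilon_\ell}\Big)^B,\quad g_\ell\asymp v_\ell^{-C_0}q^{-\ell\omega},\quad\Phi_\ell=\frac{v_\ell g_\ell}\epsilon.$$

The amplitudes have ratio $2/3$, as required. We can ensure $g_\ell\le J$ because

$$v_\ell^{-C_0}q^{-\ell\omega}\le Cq^{-\Lambda\omega}\le C\epsilon^{-(\rho-1)\omega}\le C\epsilon^{-A}.$$

The first inequality uses $v_\ell^{-1}\le(1+\Lambda-\ell)^2$, and the last uses (5).

We next verify (A.3). We have $E_\ell\asymp v_\ell^B\epsilon_\ell$. Also $m_\ell\le Cn_\ell$, since $n_i/n_\ell\le C(1+\ell-i)^{2B}q^{B(\ell-i)}$ for $i\le\ell$. The second and third conditions therefore follow from $\sum v_\ell<4$. For the first, $\sum_\ell E_\ell\le C\epsilon$ and

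$$\sum_\ell\frac{E_\ell g_\ell}{n_\ell^2}\le C\epsilon^{1+2B}\sum_\ell v_\ell^{-B-C_0}q^{-\ell(\omega-1-2B)}.$$

If $\omega>1+2B$, the last sum is at most $C\epsilon^{-(\rho-1)(\omega-1-2B)}\le C\epsilon^{-2B}$, by (5). Otherwise it is bounded by a power of $1+\Lambda=O(\log(1/\epsilon))$, and hence again by $C\epsilon^{-2B}$. This proves (A.3).

Since $\omega\theta=1-\tau$, our choices give

$$n_\ell^{\tau/B}E_\ell\Phi_\ell^\theta\asymp\epsilon^{1-\theta-\tau}v_\ell^{-1},\qquad n_0^{\tau/B}E_0\epsilon^{-\theta}\asymp\epsilon^{1-\theta-\tau}.$$

For $\ell\ge1$, the inequalities $2\sigma_\ell>\sigma_{\ell-1}>\sigma_\ell$ and the monotonicity of the filter imply $\pi'_\ell\ge\pi_{\ell-1}\ge\pi_\ell$. Set $\pi_{-1}=1$. In (A.4), use the second term for $\ell=0$ and the first term for $\ell\ge1$. By Cauchy–Schwarz,

$$\|X-X_w\|_{a,b}^2\ge c\,\epsilon^{1-\theta-\tau}\sum_{\ell=0}^\Lambda\frac{(\pi_{\ell-1}-\pi_\ell)^2}{v_\ell}\ge\frac c4\,\epsilon^{1-\theta-\tau}(1-\pi_\Lambda)^2.$$

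On the other hand,
$$N(w)\ge\tfrac23Jn_\Lambda\pi_\Lambda^2\ge c\,\epsilon^{-A-B\rho}\pi_\Lambda^2.$$
One of $\pi_\Lambda$ and $1-\pi_\Lambda$ is at least $1/2$. Rescale $X$ by a constant to put it in $\mathcal X$. The bound on $|\psi_j|_a$ follows from Lemma A.5(3). ∎

### B. Proof of Theorem 1

(1) Write $R=X-X_w$, $I_m=\{\nu:2^m\le\nu<2^{m+1}\}$ for $m\ge0$, and

$$R_m=\sum_{\nu\in I_m}\Big\|\sum_j\psi_{j\nu}r_j\Big\|^2.$$

Split the inner sum at $J$. Lemma A.2(1), $\|r_j\|^2\le\lambda_j$, (A.1) and Lemma A.1(3) give

$$R_m\le2J\sum_{\nu\in I_m}x_\nu+2\sum_{\nu>J}x_\nu.\tag{B.1}$$

Alternatively, with $P$ as in Lemma A.2, write

$$r_j=PD_jP\xi_j+PD_j(I-P)\xi_j+(I-P)r_j.$$

The last two terms are orthogonal. Each has norm at most $\|(I-P)\xi_j\|$, by contractivity and Lemma A.1(2). Lemma A.2(2) thus gives

$$R_m\le2K^2\sum_{\nu\in I_m}x_\nu+4\sum_{\kappa>K}y_\kappa.\tag{B.2}$$

Put $\Gamma_m=2^{m/\{A(1+\gamma)\}}$. If $\gamma=A$, use (B.1) with $J=\lfloor\Gamma_m^A\rfloor$. Then $\Gamma_mJ\le2^{m/A}$, and the sum of $\Gamma_m$ over those $m$ for which $J<\nu$ is at most $C\nu^{1/A}$.

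If $\gamma=2B$, use (B.2) with $K=\lfloor\Gamma_m^B\rfloor$. Then $\Gamma_mK^2\le2^{m/A}$, and the sum of $\Gamma_m$ over those $m$ for which $K<\kappa$ is at most $C\kappa^{1/B}$. In either case, Assumption 1 gives

$$\sum_m\Gamma_m\sup_wR_m\le C.\tag{B.3}$$

With $\alpha'=\alpha/(1+\gamma)$, we have $\|R\|_{\alpha',0}^2\le C\sum_m\Gamma_mR_m\le C$. Now (A.2) and Lemma A.1(2) prove (4).

If every $w_{jk}\to1$, then $\|R\|^2=\sum(1-w_{jk})^2\eta_{jk}\to0$, so every $R_m\to0$. By (B.3) and dominated convergence, $\|R\|_{\alpha',0}\to0$. Since $a>0$, (A.2) gives $\|R\|_{a,b}\to0$, also at the endpoint.

(2) Take independent processes $X^{(i)}\in\mathcal X$ that are constant multiples of those in Lemma A.7, with parameters $\epsilon_i$ and block sizes $n^{(i)}$. Put $X=\sum_{i\ge1}2^{-i}X^{(i)}$. Choose $\epsilon_i$ recursively so small that:

- the indices $\nu$ used by piece $i$ exceed all indices used earlier;
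- all its marginal eigenvalues are smaller than every positive variance $\eta_{jk}$ in the earlier pieces;
- $n^{(i)}\ge3n^{(i-1)}$;
- $4^{-i}\epsilon_i^{1-(1+\gamma)\theta-\tau}\ge i$.

The last choice is possible because the exponent is negative. The process $X$ belongs to $\mathcal X$, its marginal eigenvalues are distinct, and its expansion is the union of the expansions of the pieces.

Let $J_i$ be the total number of marginal eigenfunctions in pieces $1,\dots,i$, and let $K_i=1+n^{(i)}/3$. The $J_i\times K_i$ rectangle keeps all earlier pieces and none of the later ones. In piece $i$ it has $\pi'_0=1$ and $\pi_0=0$. Every retained variance exceeds every omitted one, so it is a largest-variance truncation. The pieces use disjoint indices $\nu$, so their squared errors add. Lemma A.7 shows that the total is at least $ci$. ∎

### C. Proof of Theorem 2

(1) Take $J=\lfloor N^{A/(A+B)}\rfloor$ and $K=\lfloor N^{B/(A+B)}\rfloor$. By Lemma A.1(3), this rectangle has squared $L^2$ error at most $2N^{-1/(A+B)}$. The same bound holds for $X_{[N]}$, and (4) gives the upper bound.

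For the lower bound, apply Lemma A.7 with $\epsilon\asymp N^{-1/(A+B)}$, chosen so that $N\le Jn_0/3\le CN$. For large $N$, we have $J\le N/2$. The truncation keeps the $J$ leading terms and $N-J$ terms of variance $4\sigma_0^2$. Hence $\pi_0=0$ and $\pi'_0\ge c$, and Lemma A.7 gives the result.

(2) The lower bound follows from Lemma A.8 by choosing $\epsilon$ so that $c\,\epsilon^{-A-B\rho}=2N$.

For the upper bound, take $J$ from Lemma A.3 and $K=\lceil\epsilon^{-B\rho}\rceil$. This rectangle has at most $6\epsilon^{-A-B\rho}$ terms. Lemma A.3 controls the components $j>J$. The remaining error $R=\sum_{j\le J}r_j\psi_j$ satisfies

$$\|R\|^2\le\epsilon^\rho,\qquad\|R\|_{\alpha,0}^2\le\epsilon^{\rho-1-A},\qquad\|R\|_{0,\beta}\le1.$$

If $\rho=1+A/\omega$, then (A.2) gives

$$\|R\|_{a,b}^2\le\epsilon^{\rho(1-\tau)-\theta(1+A)}=\epsilon^{1-\theta-\tau}.$$

Otherwise $\omega>1+2B$ and $\rho=(\omega-1)/(\omega-1-2B)$. The process $R$ is itself the error of a filter, obtained by setting $w_{jk}=1$ for $j>J$. Since $\gamma\le2B$, Theorem 1(1) gives

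$$\|R\|_{a,b}^2\le C\epsilon^{\rho\{1-(1+2B)\theta-\tau\}}=C\epsilon^{1-\theta-\tau}.$$

Choosing $\epsilon$ with $6\epsilon^{-A-B\rho}=N$ completes the proof. ∎

### D. Proof of Theorem 3

The functions $\psi_j\phi_{jk}$ are orthonormal, so

$$\|X-\widehat X_w\|_{a,0}^2=\|X-X_w\|_{a,0}^2+\delta^2\sum_{j,k}w_{jk}^2|\psi_j|_a^2.$$

Define $\epsilon$ by $\epsilon^{1+A+B\rho}=\delta^2$. For the rectangle in the proof of Theorem 2(2), the first term is at most $C\epsilon^{1-\theta}$. By Lemma A.3, the second is at most
$$C\delta^2\epsilon^{-B\rho-A-\theta}=C\epsilon^{1-\theta}.$$

Conversely, take the process in Lemma A.8. For every filter, either the first term is at least $c\epsilon^{1-\theta}$, or the second is at least $c\delta^2\epsilon^{-A-B\rho}\epsilon^{-\theta}=c\epsilon^{1-\theta}$. ∎

### E. Proof of Theorem 4

Define $\epsilon$ by $\epsilon^{1+A\theta}=M^{-1/B}$. We must show that the risk has order $\epsilon^{1-\theta}$.

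*Upper bound.* We use the following Sobolev inequality [19]. If $\beta>p_2/2$ and $g\in H^\beta(\mathcal T)$ vanishes on a set with sufficiently small fill distance $h$, then $\|g\|\le Ch^\beta|g|_\beta$.

Let $\mathcal I$ denote interpolation at the visit times with minimal norm $|\cdot|_\beta$. It is a linear orthogonal projection for that norm. Assumption 3 thus gives $\|g-\mathcal Ig\|^2\le CM^{-1/B}|g|_\beta^2$. The best linear predictor $\widehat\xi_j$ of $\xi_j$ is at least as accurate as $\mathcal I\xi_j$, so

$$\sum_j\|\xi_j-\widehat\xi_j\|^2\le CM^{-1/B}.\tag{E.1}$$

Take $J$ from Lemma A.3 and $K=M$, and put $z_j=\xi_j-\sum_{k\le K}\widehat\zeta_{jk}\phi_{jk}$. Since $\widehat\zeta_{jk}=\langle\widehat\xi_j,\phi_{jk}\rangle$, (E.1) and Lemma A.1(3) give $\sum_j\|z_j\|^2\le CM^{-1/B}$. Lemma A.3 and (A.2) then bound the risk by

$$CM^{-1/B}\epsilon^{-\theta(1+A)}+C\epsilon^{1-\theta}\le C\epsilon^{1-\theta}.$$

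*Lower bound.* Partition $\mathcal T$ into between $2M$ and $CM$ equal cubes. At least half have no visit in their interior. Put a rescaled copy of a fixed smooth bump inside each of these cubes, and call the sum $h_0$. Then

$$0\le h_0\le1,\qquad\int h_0\ge c,\qquad h_0(T_m)=0,\qquad|h_0|_\beta^2\le CM^{1/B}.\tag{E.2}$$

The norm bound follows by differentiation for integer orders and by interpolation for the others.

The function $h_1=1-h_0/\int h_0$ has integral zero and equals one at every visit. Let $\chi(t)=t_i-1/2$, where coordinate $i$ is not constant over the visits. Put

$$J=\lfloor\epsilon^{-A}\rfloor,\qquad\lambda=\epsilon/J,\qquad\sigma^2=M^{-1/B}/J=\epsilon^{A\theta}\lambda.$$

For independent standard normal variables $Z_0,\dots,Z_J$, define

$$\xi_j^\circ=\sigma Z_jh_1+\sigma J^{-1/2}(Z_j+Z_0)\chi.$$

The Gram matrix has norm at most $C\sigma^2\le\lambda$ for large $M$. Apply Lemma A.5 with $f=1$ and $Q=\epsilon^{-1}I+(J/\epsilon)P_J$. By (E.2), a constant multiple of the resulting process is in $\mathcal X$.

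The observations of score function $j$ are
$$\xi_j(T_m)=V_j+\sigma Z_j+\sigma J^{-1/2}(Z_j+Z_0)\chi(T_m).$$
Because $\chi$ is not constant over the visits, they have the same linear span as the two independent variables

$$Z_j+Z_0\qquad\text{and}\qquad V_j+\tfrac\sigma2(Z_j-Z_0).$$

The best linear predictor of the leading score $V_j$ is therefore

$$\widehat V_j=c_j\Big\{V_j+\tfrac\sigma2(Z_j-Z_0)\Big\},\qquad c_j=\frac{\operatorname{var}V_j}{\operatorname{var}V_j+\sigma^2/2}\in[\tfrac12,1].$$

For any filter, the error in score function $j$ has coefficient $z_j=V_j-w_{j1}\widehat V_j$ along the constant function. It satisfies

$$\mathbb Ez_j^2\ge3\lambda(1-w_{j1})^2,\qquad\mathbb E(z_jZ_0)\ge\sigma w_{j1}/4.$$

Let $\bar w=J^{-1}\sum_jw_{j1}$. Then $\sum_j\mathbb Ez_j^2\ge3\epsilon(1-\bar w)^2$ and $\mathbb E(\sum_jz_j)^2\ge(J\sigma\bar w/4)^2$. By Lemma A.5(3), the risk is at least

$$c\max\big\{\epsilon^{1-\theta}(1-\bar w)^2,\ (J/\epsilon)^\theta J\sigma^2\bar w^2\big\}\ge c\,\epsilon^{1-\theta}.\qquad∎$$

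### F. Proof of Theorem 5

(1) Write $F=F(E)$ and
$$R=X-S_F\widehat X=S_F(X-\widehat X)+(I-S_F)X.$$
The two terms use disjoint indices $\nu$, so $\|R\|^2\le2E$. If $F\ge1$, minimality in (6) gives

$$F^{1/A}E\le F^{1/A}\sum_{\nu\ge F}x_\nu\le1.$$

Thus $\|R\|_{\alpha,0}^2\le F^{1/A}E+1\le2$, and this also holds for $F=0$. If $\widehat X=X_w$, Lemma A.1(2) gives $\|R\|_{0,\beta}^2\le2$. Both claims now follow from (A.2).

(2) By Lemma A.1(3), a rectangle has squared $L^2$ error at most $J^{-1/A}+K^{-1/B}$. Model I adds at most $\delta^2JK$, and Model II adds at most $CM^{-1/B}$, by (E.1). Optimizing gives values of $E$ of order

$$N^{-1/(A+B)},\qquad\delta^{2/(1+A+B)},\qquad M^{-1/B}.$$

Part (1) yields (7).

For optimality, take $J=\lceil\epsilon^{-A}\rceil$ and $K=\lceil\epsilon^{-B}\rceil$. Let $X$ have independent $N(0,c\epsilon/(JK))$ coefficients for $J<\nu\le2J$ and $K<\kappa\le2K$, and no others. For small $c$, it belongs to $\mathcal X$.

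If $\epsilon^{-A-B}=2N$, every $N$-dimensional space leaves at least half its variance unexplained on these coordinates. The squared error in $\|\cdot\|_{a,b}$ is then at least $c\epsilon^{1-\theta-\tau}$.

In Model I, take $\epsilon^{1+A+B}=\delta^2$. Each coefficient has posterior variance of order $\delta^2$, so every estimator has risk at least $c\delta^2JK\epsilon^{-\theta}\asymp\epsilon^{1-\theta}$.

In Model II, take $X=cM^{-1/(2B)}Z\,e_\nu h_0$, with $Z$ standard normal, $\nu=\lceil M^{A/B}\rceil$ and $h_0$ as in (E.2). For small $c$, this process belongs to $\mathcal X$. All its observed curves vanish, so every estimator has risk at least $\|X\|_{a,0}^2\ge cM^{-(1-\theta)/B}$. ∎

## References

[1] K. Chen, P. Delicado, and H.-G. Müller, "Modelling function-valued stochastic processes, with applications to fertility dynamics," *Journal of the Royal Statistical Society, Series B*, vol. 79, pp. 177–196, 2017.

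[2] S. Y. Park and A.-M. Staicu, "Longitudinal functional data analysis," *Stat*, vol. 4, pp. 212–226, 2015.

[3] M. Azaïez, F. Ben Belgacem, and T. Chacón Rebollo, "Recursive POD expansion for reaction-diffusion equation," *Advanced Modeling and Simulation in Engineering Sciences*, vol. 3, 2016.

[4] K. Batselier, H. Liu, and N. Wong, "A constructive algorithm for decomposing a tensor into a finite sum of orthonormal rank-1 terms," *SIAM Journal on Matrix Analysis and Applications*, vol. 36, pp. 1315–1337, 2015.

[5] B. Liu and H.-G. Müller, "Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics," *Journal of the American Statistical Association*, vol. 104, pp. 704–717, 2009.

[6] Y. Ma, F. Zhou, and X. Luo, "Partial derivative estimation for underlying functional-valued process in a unified framework," *Journal of Applied Mathematics*, vol. 2020, Article ID 6086983, 2020.

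[7] X. Dai, H.-G. Müller, and W. Tao, "Derivative principal component analysis for representing the time dynamics of longitudinal and functional data," *Statistica Sinica*, vol. 28, pp. 1583–1609, 2018.

[8] Y. Zhu, S. Golovkine, N. Bargary, and A. J. Simpkin, "Covariance estimation for derivatives of functional data using an additive penalty in P-splines," arXiv:2602.20029, 2026.

[9] S. Yan and F. Yao, "Functional principal component analysis: minimax optimality from sparse to dense designs and beyond," arXiv:2611.24228, 2026.

[10] A. Uschmajew, "Regularity of tensor product approximations to square integrable functions," *Constructive Approximation*, vol. 34, pp. 371–391, 2011.

[11] W. Hackbusch, "$L^\infty$ estimation of tensor truncations," *Numerische Mathematik*, vol. 125, pp. 419–440, 2013.

[12] J. R. Singler, "New POD error expressions, error bounds, and asymptotic results for reduced order models of parabolic PDEs," *SIAM Journal on Numerical Analysis*, vol. 52, pp. 852–876, 2014.

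[13] M. Ali and A. Nouy, "Singular value decomposition in Sobolev spaces: Part I," *Zeitschrift für Analysis und ihre Anwendungen*, vol. 39, pp. 349–369, 2020.

[14] J. Schwinger, "Unitary operator bases," *Proceedings of the National Academy of Sciences*, vol. 46, pp. 570–579, 1960.

[15] C. H. Bennett and S. J. Wiesner, "Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states," *Physical Review Letters*, vol. 69, pp. 2881–2884, 1992.

[16] V. A. Morozov, "On the solution of functional equations by the method of regularization," *Soviet Mathematics Doklady*, vol. 7, pp. 414–417, 1966.

[17] F. Yao, H.-G. Müller, and J.-L. Wang, "Functional data analysis for sparse longitudinal data," *Journal of the American Statistical Association*, vol. 100, pp. 577–590, 2005.

[18] A. Cohen, I. Daubechies, and P. Vial, "Wavelets on the interval and fast wavelet transforms," *Applied and Computational Harmonic Analysis*, vol. 1, pp. 54–81, 1993.

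[19] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens, "An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing," *Numerische Mathematik*, vol. 107, pp. 181–211, 2007.
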